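\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Simultaneous Feature Selection and Outlier Detection:\\ a Short Proof of the Oracle Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Least squares with two $L_0$ constraints can select features and remove \textit{mean-shift outliers} in a single fit. The main theorem of \citet{ikcf} states that this estimator has the \textit{robustly strong oracle property} under a separation condition which is also necessary up to constants. We give a short, self-contained proof. Once the columns shared by the true model and a competitor are projected out, the triangle inequality reduces their comparison to the tail of one central chi-square variable. This replaces the analysis of indefinite quadratic forms on which earlier proofs rely, and lowers the constant in the theorem from $36$ to $18$. Necessity follows from the Cauchy--Schwarz inequality. We also correct an intermediate finite-sample bound of the original article, with no loss in its constants.
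\end{abstract}

\section{Introduction}\label{sec:intro}

Large regression data sets often contain both features that are unrelated to the response and cases that do not follow the model. The \textit{Mean-Shift Outlier Model} (MSOM) gives each case its own intercept, so that both difficulties become questions about the support of a sparse vector \citep{she}. \citet{ikcf}, henceforth IKCF, formulated such \textit{simultaneous feature selection and outlier detection} (SFSOD) as a \textit{Mixed-Integer Quadratic Program} (MIQP). Their main theorem (Proposition~5 in IKCF) concerns $n$ cases, $p$ features and error variance $\sigma^2$. It assumes that the true model is separated from its competitors by at least $d\sigma^2n^{-1}\log\max(n,p)$, with $d>36$. It concludes that, with probability tending to one, the MIQP returns exactly the least squares fit on the true features and the non-outlying cases. A companion result shows that separation of this order is necessary.

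We prove this theorem for every $d>18$, for any fixed design and with no restriction on the numbers of active features and outliers. The proof takes about a page. It uses the Pythagorean theorem, the triangle inequality, Markov's inequality for a chi-square variable and a union bound. No result on subset selection is assumed. We also give a proof of the necessary condition in a few lines.

Section~\ref{sec:back} reviews the existing proofs and the ideas we borrow. Section~\ref{sec:prop} sets up the problem and states the results, and Section~\ref{sec:final} concludes. The Supplementary Material at the end of the article contains all proofs and a counterexample.

\section{Background}\label{sec:back}

Suppose that $y=\mu+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I_n)$, and that $\mu$ lies in the span of the design columns indexed by $S$. Consider a competitor $T$ which exchanges $k$ of these columns for others, and whose span is at distance $\delta_T$ from $\mu$. Consistency proofs for best subset selection bound the probability that $T$ fits $y$ at least as well as $S$, and then sum over competitors grouped by $k$ \citep{wainwright}. We keep this outline. The work lies in the first step, which customarily starts from the difference between the two residual sums of squares,
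\begin{equation}\label{eq:rss}
 y^\top(P_S-P_T)y=\delta_T^2+2\mu^\top(I_n-P_T)\varepsilon+\varepsilon^\top(P_S-P_T)\varepsilon ,
\end{equation}
where $P_S$ and $P_T$ project onto the two spans. These projections need not commute, the quadratic form is indefinite, and the two random terms are in general dependent.

One approach controls the linear and quadratic terms in \eqref{eq:rss} separately and balances the resulting bounds \citep{shen,guo}. IKCF do not carry out this step themselves; they invoke the argument of \citet{shen} once for the features and once for the outliers. A second approach, due to \citet{rad}, gives the shortest earlier proof of a pairwise bound that we know of, and is the work closest to ours. It evaluates the moment generating function of \eqref{eq:rss} by a Gaussian integral, and uses the pairing of the positive and negative eigenvalues of $P_S-P_T$ to bound a determinant and an inverse matrix. Optimizing the Chernoff parameter then gives the bound $\exp(k/2-c\,\delta_T^2/\sigma^2)$ with $c=(3-2\sqrt2)/2\approx1/11.7$, which would also suffice for the theorem of IKCF. More recent work on separation conditions addresses design geometry \citep{roy}, random designs \citep{gao}, and unknown sparsity with heavier tails \citep{zhang}.

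Our proof does not use \eqref{eq:rss}. It combines two classical ideas. The first is that a minimum distance rule errs only if the noise is at least half as long as the distance to the wrong alternative; in regression this is the \textit{basic inequality} behind prediction error bounds (e.g., \citealt{raskutti}). The second is the partialling out of common regressors \citep{frisch}, which \citet{guo} and \citet{roy} use for the quadratic term in \eqref{eq:rss}. Our contribution is the observation that the first idea, applied after the second, settles the whole comparison. For the necessary condition, \citet{shen} and IKCF apply Fano's inequality to a least favorable family. We keep their plan of treating such a family, but use the standard second moment bound for likelihood ratios (see \citealt{tsybakov}, Chapter~2).

\section{Proposed approach}\label{sec:prop}

\subsection{MIQP formulation}

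We work in the setting of IKCF. Let $X\in\mathbb R^{n\times p}$ be a fixed, possibly contaminated, design matrix and write the MSOM as
\[
 y=X\beta_0+\phi_0+\varepsilon=A\theta_0+\varepsilon,\qquad A=[X,I_n],\qquad \varepsilon\sim N(0,\sigma^2I_n),
\]
where $\theta_0=(\beta_0^\top,\phi_0^\top)^\top$. There are $p_0=\norm{\beta_0}_0$ active features and $n_0=\norm{\phi_0}_0$ outliers. We denote by $S$ the support of $\theta_0$, by $\mu=A\theta_0$ the mean of $y$, and by $\norm\cdot$ the Euclidean norm. The oracle results of IKCF concern the program with quadratic loss, no ridge constraint, and integer constraints set to the true sparsity levels:
\begin{equation}\label{eq:miqp}
 \min_{\beta,\phi}\ \norm{y-X\beta-\phi}^2\qquad\text{s.t.}\qquad \norm\beta_0\le p_0,\quad\norm\phi_0\le n_0 .
\end{equation}
Let $\hat\theta$ be any measurable choice of minimizer, and $\hat S$ its support; uniqueness is not required. The \textit{robust oracle estimator} $\hat\theta_0$ equals $(A_S^\top A_S)^{-1}A_S^\top y$ on $S$ and zero elsewhere, where the submatrix $A_S$ is assumed to have full column rank.

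\begin{definition}[Robustly strong oracle property; IKCF, after \citealt{fan}]
The estimator $\hat\theta$ has this property over a parameter set if $P(\hat S=S)\ge P(\hat\theta=\hat\theta_0)\to1$ uniformly on that set.
\end{definition}

For a set $T$ of columns of $A$, let $V_T$ be their span and $\delta_T=\dist(\mu,V_T)$. Let $k_\beta(T)$ and $k_\phi(T)$ count the features and the cases in $S\setminus T$. We call $T$ \textit{feasible} if it has at most $p_0$ features and at most $n_0$ cases. We call it a \textit{rival} if it has exactly $p_0$ features and $n_0$ cases and $T\neq S$. The \textit{minimal degree of separation} and the \textit{$L_0$-band} of IKCF are
\[
 \Delta_{\theta_0}=\min_{T\ne S\text{ feasible}}\frac{\delta_T^2}{n\,|S\setminus T|},\qquad
 B(u,l)=\{\theta:\norm\theta_0\le u,\ \Delta_\theta\ge l\},
\]
with $\min\emptyset=\infty$. The rank assumption is automatic when $\Delta_{\theta_0}>0$, because otherwise a proper subset of $S$ would span $V_S$.

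\subsection{Theoretical results}

We begin with necessity. Let $n,p\ge2$, and let $\kappa$ be the smallest squared sine of the angle between two columns of $X$ (with $\kappa=0$ if a column vanishes).

\begin{proposition}[Necessary condition for SFSOD consistency]\label{pr:nec}
Let $u\ge1$ and $l>0$. If some support estimator is correct with probability at least $q>0$ for every $\theta_0\in B(u,l)$, then
\[
 l\ \ge\ \frac{\sigma^2}{n}\max\{\kappa\log(q^2p),\ \log(q^2n)\}.
\]
\end{proposition}

\noindent
Uniform consistency means that $q\to1$. It therefore forces, eventually, the inequality $l\ge\sigma^2n^{-1}\max\{d_\beta\log p,\,d_\phi\log n\}$ with $d_\phi=1/2$ and the design-dependent constant $d_\beta=\kappa/2$. This is Proposition~3 in IKCF. (They display a supremum of success probabilities over the band; as in their proof, we take consistency to refer to the worst case.)

The next result is the core of the sufficiency proof.

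\begin{proposition}[Pairwise comparison]\label{pr:pair}
For every rival $T$,
\[
 P\{\dist(y,V_T)\le\dist(y,V_S)\}\ \le\ 9^{|S\setminus T|}\exp\Big(-\frac{\delta_T^2}{9\sigma^2}\Big).
\]
\end{proposition}

\noindent
The reason is that the comparison depends on the noise only through a subspace of dimension at most $2|S\setminus T|$, and $T$ can win only if the noise in that subspace has length at least $\delta_T/2$. The dimension does not involve $p_0+n_0$. This matters for SFSOD, where $n_0$ may be proportional to $n$. Summing over rivals gives a finite-sample guarantee.

\begin{proposition}[Oracle reconstruction]\label{pr:rec}
Let $a,b\ge0$ be such that $\delta_T^2\ge n\{a\,k_\beta(T)+b\,k_\phi(T)\}$ for every rival $T$. Then, for any $n$, $p$, $n_0$ and $p_0$,
\[
 P(\hat\theta\ne\hat\theta_0)\ \le\ 6.5\,\max\big\{p^2e^{-na/(9\sigma^2)},\ n^2e^{-nb/(9\sigma^2)}\big\}.
\]
\end{proposition}

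\noindent
On $B(u,l)$ one can take $a=b=l$, which yields the main theorem.

\begin{proposition}[Robustly strong oracle property]\label{pr:main}
Let $M=\max(n,p)$, $d>18$, $l=d\sigma^2n^{-1}\log M$ and $\eta=6.5\,M^{2-d/9}$, so that $\eta\to0$ as $M\to\infty$. For any $u$ and every $\theta_0\in B(u,l)$, the solution of \eqref{eq:miqp} satisfies:
\begin{enumerate}
\item Oracle property: $P(\hat S=S)\ge P(\hat\theta=\hat\theta_0)\ge1-\eta$.
\item Asymptotic normality: the law of $\sqrt n\,(\hat\theta-\theta_0)_S$ is within total variation distance $\eta$ of $N(0,\Sigma)$, where $\Sigma=\sigma^2(A_S^\top A_S/n)^{-1}$.
\end{enumerate}
\end{proposition}

\noindent
This contains Proposition~5 in IKCF, which requires $d>36$ and upper bounds on $u$ (the covariance printed there as $\Sigma^{-1}$ should read $\Sigma$). In particular, $p$ may be exponential in $n$, and both $p_0$ and $n_0$ may diverge.

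Proposition~\ref{pr:rec} also gives the finite-sample inequality in Proposition~4 of IKCF, once its terms are suitably defined. For $p_0,n_0\ge1$ set
\begin{equation}\label{eq:blocks}
 \Delta_\beta=\min_{\substack{T\text{ feasible}\\ k_\beta(T)>0}}\frac{\delta_T^2}{n\,k_\beta(T)},\qquad
 \Delta_\phi=\min_{\substack{T\text{ feasible}\\ k_\phi(T)>0}}\frac{\delta_T^2}{n\,k_\phi(T)} .
\end{equation}
Both quantities are at least $\Delta_{\theta_0}$. Averaging $\delta_T^2\ge n\Delta_\beta k_\beta(T)$ and $\delta_T^2\ge n\Delta_\phi k_\phi(T)$ shows that $a=\Delta_\beta/2$ and $b=\Delta_\phi/2$ are admissible. Hence
\begin{equation}\label{eq:two}
 P(\hat\theta\ne\hat\theta_0)\le6.5\,\max\big\{p^2e^{-n\Delta_\beta/(18\sigma^2)},\ n^2e^{-n\Delta_\phi/(18\sigma^2)}\big\}.
\end{equation}
This is their bound, with $6.5$ in place of $(5e-1)/(e-1)\approx7.33$. However, IKCF compute $\Delta_\beta$ from $X$ alone and $\Delta_\phi$ from $I_n$ alone. With those definitions the inequality is false, because a wrong feature and a wrong outlier can compensate for each other (see Appendix~B). The statement of their main theorem involves only the joint separation, and is not affected.

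Finally, in the original range of $d$, the prediction risk approaches that of the oracle (cf.\ Proposition~6(1) in IKCF).

\begin{proposition}[Oracle prediction error]\label{pr:risk}
In the setting of Proposition~\ref{pr:main} with $d>36$, uniformly over $B(u,l)$ as $M\to\infty$,
\[
 n^{-1}E\norm{A(\hat\theta-\theta_0)}^2=\sigma^2\{p_0+n_0+o(1)\}/n .
\]
\end{proposition}

\section{Final remarks}\label{sec:final}

The robustly strong oracle property follows from one deterministic inequality and a count of rivals. The inequality holds for arbitrary columns, including linearly dependent ones. Thus features and outliers are handled together, and their distinction appears only in the count. In Propositions~\ref{pr:pair} and~\ref{pr:rec}, normality is used only for one exponential moment of the projected noise.

Like the original theorem, our results assume that the integer constraints equal the true sparsity levels. We do not claim that $18$ is the best possible constant, and we have not revisited the separate results of IKCF on the breakdown point and on minimax lower bounds for estimation.

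\bigskip
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Appendix A: Theoretical results}

\begin{proof}[Proof of Proposition~\ref{pr:nec}]
Suppose that $B(u,l)$ contains $m$ parameters with distinct supports whose means all have length $r$. Let $P_j$ be the law of $y$ under the $j$-th parameter, and $F_j$ the event that the estimator returns its support. The likelihood ratio of $P_j$ with respect to $P_0=N(0,\sigma^2I_n)$ has second moment $e^{r^2/\sigma^2}$ under $P_0$. By the Cauchy--Schwarz inequality,
\[
 q^2\le P_j(F_j)^2\le e^{r^2/\sigma^2}P_0(F_j).
\]
The events $F_j$ are disjoint, so summing over $j$ gives $r^2\ge\sigma^2\log(q^2m)$.

Now consider parameters $\theta$ with one non-zero entry and $\norm{A\theta}=r$. If the entry is in $\phi$, then $n\Delta_\theta=r^2$, so we may take $m=n$ and $r^2=nl$. If it is in $\beta$, then $n\Delta_\theta\ge\kappa r^2$, so for $\kappa>0$ we may take $m=p$ and $r^2=nl/\kappa$. For $\kappa=0$ the bound involving $p$ is trivial.
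\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:pair}]
Let $k=|S\setminus T|=|T\setminus S|$, and let $W$ be the orthogonal complement of $V_{S\cap T}$ in $V_{S\cup T}$. Since $S\cup T$ has $2k$ more columns than $S\cap T$, we have $\dim W\le2k$. Decompose the noise as
\[
 \varepsilon=v+w+z,\qquad v\in V_{S\cap T},\quad w\in W,\quad z\perp V_{S\cup T}.
\]
For both $R=S$ and $R=T$, the vector $v$ belongs to $V_R$, while $z$ is orthogonal to $V_R$ and to $\mu+w$. Therefore
\[
 \dist(y,V_R)^2=\dist(\mu+w,V_R)^2+\norm z^2 .
\]
So if $\dist(y,V_T)\le\dist(y,V_S)$, the same inequality holds with $\mu+w$ in place of $y$. In that case the triangle inequality and $\mu\in V_S$ give
\[
 \delta_T\ \le\ \norm w+\dist(\mu+w,V_T)\ \le\ \norm w+\dist(\mu+w,V_S)\ \le\ 2\norm w .
\]
The subspace $W$ is not random, so $\norm w^2/\sigma^2$ is chi-square with $\dim W$ degrees of freedom. Its moment generating function at $4/9$ equals $(1-8/9)^{-(\dim W)/2}=3^{\dim W}\le9^k$. By Markov's inequality,
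\[
 P(4\norm w^2\ge\delta_T^2)\le e^{-\delta_T^2/(9\sigma^2)}\,E\,e^{4\norm w^2/(9\sigma^2)}\le9^ke^{-\delta_T^2/(9\sigma^2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:rec}]
Enlarge $\hat S$, if needed, to a set $T$ with exactly $p_0$ features and $n_0$ cases. Since $\hat\theta_0$ is feasible for \eqref{eq:miqp},
\[
 \dist(y,V_T)\le\norm{y-A\hat\theta}\le\dist(y,V_S).
\]
If $T=S$, then $\hat\theta$ is the least squares fit on $S$, that is, $\hat\theta=\hat\theta_0$. Hence $\hat\theta\ne\hat\theta_0$ implies that the event in Proposition~\ref{pr:pair} occurs for some rival.

Because $p_0(p-p_0)\le p^2/4$ and $n_0(n-n_0)\le n^2/4$, the number of rivals with $k_\beta=i$ and $k_\phi=j$ is
\[
 \binom{p_0}{i}\binom{p-p_0}{i}\binom{n_0}{j}\binom{n-n_0}{j}\le\frac{(p^2/4)^i}{i!}\,\frac{(n^2/4)^j}{j!},\qquad (i,j)\neq(0,0).
\]
Put $s=\frac94p^2e^{-na/(9\sigma^2)}$ and $t=\frac94n^2e^{-nb/(9\sigma^2)}$. The union bound and Proposition~\ref{pr:pair} show that $\alpha=P(\hat\theta\ne\hat\theta_0)$ satisfies
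\[
 \alpha\le\sum_{(i,j)\ne(0,0)}\frac{s^i}{i!}\,\frac{t^j}{j!}=e^{s+t}-1 .
\]
As $0\le\alpha\le1$, concavity gives $\alpha\log2\le\log(1+\alpha)\le2\max(s,t)$. The claim follows from $9/(2\log2)<6.5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:main}]
Every rival satisfies $\delta_T^2\ge nl\,|S\setminus T|=nl\{k_\beta(T)+k_\phi(T)\}$. Proposition~\ref{pr:rec} with $a=b=l$ thus gives $P(\hat\theta\ne\hat\theta_0)\le\eta$. Moreover,
\[
 \sqrt n\,(\hat\theta_0-\theta_0)_S=\sqrt n\,(A_S^\top A_S)^{-1}A_S^\top\varepsilon\sim N(0,\Sigma).
\]
Since $\Sigma$ is positive definite, $\hat\theta_0$ has support $S$ almost surely, which proves part~1. Part~2 follows because the total variation distance between the laws of two random vectors is at most the probability that they differ.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:risk}]
Both $A\hat\theta$ and $A\hat\theta_0$ are at least as close to $y$ as $\mu$ is. So the losses $L=\norm{A\hat\theta-\mu}^2$ and $L_0=\norm{A\hat\theta_0-\mu}^2$ lie in $[0,4\norm\varepsilon^2]$, and they differ with probability at most $\eta$. We have $EL_0=\sigma^2(p_0+n_0)$ and $E\norm\varepsilon^4=\sigma^4n(n+2)$. The Cauchy--Schwarz inequality gives
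\[
 \sigma^{-2}|EL-EL_0|\le4(n+1)\sqrt\eta\le21\,M^{2-d/18}\to0.\qedhere
\]
\end{proof}

\section*{Appendix B: Separation within each block}

We show that \eqref{eq:two} fails, whatever its leading constant, if \eqref{eq:blocks} is replaced by the separations of $\beta_0$ in the design $X$ and of $\phi_0$ in the design $I_n$. Let $n\ge4$, $p=2$ and $p_0=n_0=1$. Take the columns $X_1=\mathbf 1-e_1$ and $X_2=\mathbf 1-e_2$, where $\mathbf 1$ is the vector of ones and $e_i$ is the $i$-th coordinate vector. For $\gamma>0$, the two parameters
\[
 \beta_0=(\gamma,0)^\top,\ \ \phi_0=\gamma e_1\qquad\text{and}\qquad\beta_0=(0,\gamma)^\top,\ \ \phi_0=\gamma e_2
\]
both give $y\sim N(\gamma\mathbf 1,\sigma^2I_n)$. Their oracle estimators almost surely have different supports, so $P(\hat\theta\ne\hat\theta_0)\ge1/2$ under at least one of them. Yet for both parameters the separation within $I_n$ is $\gamma^2/n$, and the separation within $X$ is
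\[
 \frac{\gamma^2}{n}\Big\{n-1-\frac{(n-2)^2}{n-1}\Big\}=\frac{\gamma^2}{n}\cdot\frac{2n-3}{n-1}\ge\frac{\gamma^2}{n}.
\]
With these values the right-hand side of \eqref{eq:two} would tend to zero as $\gamma\to\infty$, a contradiction. In contrast, $\Delta_{\theta_0}$ and both quantities in \eqref{eq:blocks} are zero in this example.

\end{document}
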